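# Recovery of unions of band-limited surfaces from a minimal number of unlabeled samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many unlabeled random samples are needed to recover a union of band-limited surfaces. For $M$ irreducible surfaces in dimension $n$, each with $D$ Fourier coefficients, the null-space method of Zou and Jacob needs about $M^nD$ samples. We show that $D$ samples per surface suffice, even with outliers and with unknown $M$ and bandwidths. For known bandwidths we give an exact necessary and sufficient condition. We also show that the threshold is asymptotically attainable in polynomial time: a union of Gaussian random surfaces is recovered exactly from $(1+\epsilon)D$ samples per surface in $D^{3+o(1)}$ operations, with any fixed proportion of outliers.

## 1. Introduction

Data sets often mix several smooth structures, with no indication of which point belongs to which. Zou and Jacob [1, 2] model each structure as the zero set $\mathcal S_i$ of an irreducible trigonometric polynomial $\psi_i$ of bandwidth $\Lambda_i$. They recover the product $\psi=\psi_1\cdots\psi_M$, of bandwidth $\Lambda$, as a null vector of a feature matrix. Their main theorem asks for $N_i$ random samples on $\mathcal S_i$ with

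$$N_i\ge|\Lambda_i|-1\quad\text{for all } i,\qquad \sum_iN_i\ge|\Lambda|-1.\tag{1}$$

The second condition is expensive. For equal, large bandwidths it exceeds the number of unknowns by a factor of about $M^{n-1}$.

This paper addresses **(a)** the exact number of samples that determines the union, and **(b)** efficient recovery at that rate. It improves on (1) in three ways.

**(i)** The total $|\Lambda|-1$ is replaced by $\sum_i|\Lambda_i|-1$, which is optimal. One more sample removes the need to know $M$ or the bandwidths, and allows outliers (Theorems 2 and 3(a)).

**(ii)** We find the exact condition for the null-space method. It shows that (1) is not sufficient in general when $M\ge3$ (Theorem 3(b)).

**(iii)** For Gaussian random surfaces, a nearly cubic-time algorithm succeeds within a factor $1+\epsilon$ of the optimal sample count (Theorem 4). This is our main result.

Fitting one polynomial to a whole union also underlies generalized PCA [3] and the reconstruction of algebraic functions from mixed data [4], at a similar cost in samples. Searching over subsets, as in RANSAC [5], takes time exponential in $|\Lambda_i|$. Local clustering methods [6] need samples that resolve the local geometry, whereas we have only $1+\epsilon$ samples per Nyquist cell. The closest analogue of (iii) that we know is the list decoding of Reed–Solomon codes up to capacity [7, 8]. That work concerns graphs of univariate polynomials over prime fields, and we do not use its methods.

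The proofs of (i) and (ii) are elementary. They adapt the familiar argument that each generic measurement lowers a dimension, as in [9]. The proof of (iii) rests on an extrapolation principle for zero sets (Proposition 5). All proofs are in the appendices.

## 2. Background

Let $n\ge2$. For a finite set $\Lambda\subset\mathbb Z^n$, define the feature map

$$\phi_\Lambda(x)=\big(\exp(2\pi\mathrm i\,\mathbf k^Tx)\big)_{\mathbf k\in\Lambda},\qquad x\in\mathbb R^n/\mathbb Z^n,$$

and let $\mathcal B_\Lambda$ be the span of its entries. The feature matrix $\Phi_\Lambda(X)$ has columns $\phi_\Lambda(x)$, $x\in X$. Its left null vectors are the elements of $\mathcal B_\Lambda$ that vanish on $X$.

Divisibility and irreducibility refer to the ring of Laurent polynomials, whose units are the nonzero multiples of single exponentials. The *bandwidth* of a polynomial is the smallest box of integer points containing its Fourier support. Bandwidths add under multiplication. We write $\Lambda_I=\sum_{i\in I}\Lambda_i$ and $\Lambda=\Lambda_{\{1,\dots,M\}}$.

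Let $\psi_1,\dots,\psi_M$ be irreducible and distinct up to units. The set $X_i$ consists of $N_i$ samples on $\mathcal S_i=\{\psi_i=0\}$. Outliers form a set $X_0$ of size $N_0$, and we put $\psi_0=0$. All samples are independent, and only their union $X$ is observed.

We assume that a polynomial not divisible by $\psi_i$ is almost surely nonzero at each sample of $X_i$. This holds if the outliers have a density and the other samples have densities with respect to $(n-1)$-dimensional area on $\mathcal S_i$. Indeed, the common real zeros of two coprime polynomials have dimension at most $n-2$.

**Lemma 1.** *Let $\mathcal V$ be a finite-dimensional space of trigonometric polynomials, and let $\emptyset\ne I\subset\{0,\dots,M\}$. Let $\mathcal V_I$ be the subspace of elements divisible by every $\psi_i$, $i\in I$. Almost surely, every $g\in\mathcal V$ that is divisible by none of these $\psi_i$ vanishes at fewer than $\dim\mathcal V-\dim\mathcal V_I$ points of $\bigcup_{i\in I}X_i$.*

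## 3. Surface recovery from samples

### 3.1 Unknown bandwidths

We first assume no knowledge of the labels, the bandwidths, $M$ or $N_0$.

**Theorem 2.** *Suppose $N_i\ge|\Lambda_i|$ for $1\le i\le M$. Almost surely, $\psi_1,\dots,\psi_M$ are, up to units, the only irreducible trigonometric polynomials that vanish at as many points of $X$ as they have nonzero coefficients.*

For five surfaces of bandwidth $3\times\dots\times3$ in dimension ten, Theorem 2 needs $295{,}245$ samples. Condition (1) needs $11^{10}-1\approx2.6\times10^{10}$.

### 3.2 Known bandwidths

Knowing the bandwidths saves only one sample in total.

**Theorem 3.** *Suppose $N_0=0$ and every side of every $\Lambda_i$ contains at least two integers. The following hold almost surely.*

**(a)** *Up to scaling, $\psi$ is the only product $g_1\cdots g_M$ with $0\ne g_i\in\mathcal B_{\Lambda_i}$ that vanishes on $X$ if and only if*

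$$\sum_{i\in I}N_i\ge\sum_{i\in I}|\Lambda_i|-1\quad\text{for every nonempty } I\subset\{1,\dots,M\}.\tag{2}$$

**(b)** *The matrix $\Phi_\Lambda(X)$ has rank $|\Lambda|-1$ if and only if*

$$\sum_{i\in I}N_i\ge|\Lambda_I|-1\quad\text{for every nonempty } I\subset\{1,\dots,M\}.\tag{3}$$

Condition (2) says that $N_i\ge|\Lambda_i|-1$ for all $i$, with equality at most once. The two $3\times3$ curves considered in [1] are thus determined by $17$ samples rather than $24$.

Condition (1) is (3) restricted to singletons and the full set. Three $3\times3$ curves with $8$, $8$ and $32$ samples satisfy (1), but violate (3) for $I=\{1,2\}$.

## 4. Recovery in polynomial time

Theorem 2 leads to a search over subsets of the samples. We now avoid this search for random surfaces.

Let every component have bandwidth $\Lambda_*=\{-K,\dots,K\}^n$, and put $T=2K+1$ and $D=T^n$. Dilate the torus to have side $T$, and identify it with $Q_{T/2}$, where $Q_R=[-R,R]^n$.

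Given $\epsilon\in(0,1)$, choose $s>0$ with $(1+2s)^{2n+1}\le1+\epsilon/4$. Let $\Gamma=\{-K',\dots,K'\}^n$ with $K'=\lfloor(1+s)K\rfloor$. For a set $Y$ of samples and $z=x+\mathrm iy\in\mathbb C^n$, define

$$\sigma_Y(z)=\max\{|g(z)|:\ g\in\mathcal B_\Gamma,\ \|g\|_{L^2(Q_{T/2})}\le1,\ g|_Y=0\}.$$

For real $x$, this is $D^{-1/2}$ times the distance from $\phi_\Gamma(x)$ to the span of $\phi_\Gamma(Y)$. It decreases as $Y$ grows, and $\sigma_Y(z)\le2^{n/2}e^{2\pi|y|_1}$. Moreover, $\sigma_Y^2=\sum_j|g_j|^2$ for any orthonormal basis $(g_j)$ of the functions in $\mathcal B_\Gamma$ that vanish on $Y$.

**Algorithm.** Put $R_0=\log\log T$, and stop if $Q_{R_0}$ contains more than $R_0^{n+1}$ samples. Otherwise, for each subset $Y$ of $X\cap Q_{R_0}$:

1. While some $x\in X\setminus Y$ has $\sigma_Y(x)\le(R_0+|x|)^{-3n}$, add it to $Y$.
2. If $|Y|\ge D$ and some nonzero element of $\mathcal B_{\Lambda_*}$ vanishes on $Y$, output one.

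**Theorem 4.** *Fix $n\ge2$, $M\ge1$, $\epsilon\in(0,1)$ and $C_0$. Let $\psi_1,\dots,\psi_M$ be independent standard Gaussian vectors in the space of real-valued elements of $\mathcal B_{\Lambda_*}$. Draw $X_i$ from the normalized area measure on $\mathcal S_i$, and draw $X_0$ uniformly from the torus. Suppose that*

$$N_i\ge(1+\epsilon)D\quad(1\le i\le M),\qquad N_0+\dots+N_M\le C_0D.$$

*With probability tending to one as $K\to\infty$, the algorithm outputs $\psi_1,\dots,\psi_M$, up to scaling and repetition, and nothing else. It uses $D^{3+o(1)}$ exact arithmetic operations.*

With fewer than $D-1$ samples, a component is not determined even when the labels are known. The sampling rate is therefore asymptotically optimal. For $M=1$, the theorem extends the irreducible case of [1] to data consisting mostly of outliers.

The difficulty is to show that Step 1 does not stall. A dimension count shows that $\sigma_Y$ is small on a positive fraction of the surface inside the region already labeled. We need it to be small on almost all of the surface in a larger region, including pieces that are not connected to the labeled ones in real space. The complex zero set provides the connection.

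Call an entire function $F$ on $\mathbb C^n$ *$(R,A)$-regular* if

$$R^{-A}e^{\pi|y|_1}\le|F(z)|+|\nabla F(z)|\le R^Ae^{\pi|y|_1}\qquad\text{for }|z|\le R\log R.$$

**Proposition 5.** *For $a\in(0,\frac14]$ and $p>0$ there are $\ell_0,c\in(0,1)$, depending only on $n,a,p$, such that the following holds for all $A,\delta>0$ and all sufficiently large $R$.*

*Let $F$ be $(R,A)$-regular, with real zero set $\mathcal S$. Let $\sigma^2$ be a finite sum of squared moduli of entire functions, with $0\le\sigma\le2^ne^{2\pi|y|_1}$. Suppose that every dyadic subcube $Q$ of $Q_R$ of side $L\ge\ell_0R$ satisfies*

$$\operatorname{area}\{x\in\mathcal S\cap Q:\ \sigma(x)\le e^{-aL}\}\ge pL^n.$$

*Then*

$$\operatorname{area}\{x\in\mathcal S\cap Q_{(1+c)R}:\ \sigma(x)>e^{-cR/2}\}\le\delta R^n.$$

## 5. Conclusion

A union of band-limited surfaces is determined by as many unlabeled samples as its components have coefficients. For Gaussian surfaces, this rate is asymptotically attainable in nearly cubic time. Our results concern exact samples. Theorem 4 also keeps $n$, $M$ and $\epsilon$ fixed and gives no rate of convergence. We have not obtained a polynomial-time guarantee at this sampling rate for every union.

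## Appendix A. Proofs of Lemma 1 and Theorems 2 and 3

**Proof of Lemma 1.** Fix a list of $d=\dim\mathcal V-\dim\mathcal V_I$ samples from $\bigcup_{i\in I}X_i$. Let $\mathcal V^j\supset\mathcal V_I$ be the subspace vanishing at the first $j$ of them.

Suppose the $j$-th sample belongs to $X_i$. If $\mathcal V^{j-1}$ contains an element not divisible by $\psi_i$, then $\mathcal V^j\ne\mathcal V^{j-1}$ almost surely, by independence. Hence, if $\mathcal V^d$ contains a $g$ as in the statement, the dimension drops at every step. This gives $\mathcal V^d=\mathcal V_I$, a contradiction. There are only finitely many lists. ∎

**Proof of Theorem 2.** Each $\psi_i$ has the stated property. Apply Lemma 1 with $I=\{0,\dots,M\}$ to the countably many spaces $\mathcal B_\Omega$, $\Omega\subset\mathbb Z^n$ finite. A nonzero polynomial with support $\Omega$ that vanishes at $|\Omega|$ samples is then divisible by some $\psi_i$, $i\ge1$. If it is irreducible, it equals $\psi_i$ up to a unit. ∎

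**Proof of Theorem 3.** Almost surely no sample lies on two components. For a nonzero $g\in\mathcal B_\Lambda$ vanishing on $X$, let $I=\{i\ge1:\psi_i\nmid g\}$. If $I=\emptyset$, comparing bandwidths shows that $g$ is proportional to $\psi$.

(b) If $I\ne\emptyset$, then $g/\prod_{i\notin I}\psi_i$ lies in $\mathcal B_{\Lambda_I}$ and vanishes on $\bigcup_{i\in I}X_i$. Since $\mathcal B_{\Lambda_I}$ contains $\prod_{i\in I}\psi_i$, Lemma 1 contradicts (3). Conversely, if (3) fails for some $I$, then two independent elements of $\mathcal B_{\Lambda_I}$ vanish on $\bigcup_{i\in I}X_i$. Multiplying them by the remaining $\psi_i$ gives two null vectors.

(a) Put $d_i=|\Lambda_i|-1$. Boxes satisfy $|B+B'|\ge|B|+|B'|-1$. The inequality is strict if $|B|\ge2$ and every side of $B'$ contains at least two integers.

Assume (2), and let $g=g_1\cdots g_M$ have $I\ne\emptyset$. Assign each $i\notin I$ to one $g_j$ that $\psi_i$ divides, and write $g_j=h_j\prod_{i\in A_j}\psi_i$. Then $h_j\in\mathcal B_{B_j}$ for a box $B_j$ with $B_j+\sum_{i\in A_j}\Lambda_i=\Lambda_j$. Every sample of $\bigcup_{i\in I}X_i$ is a zero of some $h_j$, so Lemma 1 gives

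$$\sum_{i\in I}N_i\le\sum_j(|B_j|-1)\le\sum_j\Big(d_j-\sum_{i\in A_j}d_i\Big)=\sum_{i\in I}d_i.$$

By (2), $I$ is a singleton $\{i\}$ and equality holds throughout. So whenever $A_j\ne\emptyset$, both $A_j$ and $B_j$ are singletons. Exactly one index $j$ has $A_j=\emptyset$, and comparing side lengths shows that $\Lambda_j$ is a translate of $\Lambda_i$. After a frequency shift, $g_j$ lies in $\mathcal B_{\Lambda_i}$, vanishes at $d_i$ points of $X_i$, and is not divisible by $\psi_i$. This contradicts Lemma 1.

Conversely, if $N_i<d_i$, a second independent element of $\mathcal B_{\Lambda_i}$ vanishes on $X_i$. If instead $N_1=d_1$ and $N_2=d_2$, say, exchange one sample between $X_1$ and $X_2$. Choose nonzero $g_1\in\mathcal B_{\Lambda_1}$ and $g_2\in\mathcal B_{\Lambda_2}$ vanishing on the new sets. Neither is a unit, and $g_1$ vanishes at samples of both surfaces. By unique factorization, $g_1g_2$ is not proportional to $\psi_1\psi_2$. ∎

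## Appendix B. Proof of Proposition 5

We fix $\ell_0$ and $c$ in Step 5. Suppose the assertion fails along a sequence $R\to\infty$. We pass to subsequences freely. Rescale by $R$, setting

$$Z=\{z:F(Rz)=0\},\qquad u(z)=\frac{\log|F(Rz)|}{R},\qquad v(z)=\frac{\log(\sigma(Rz)^2+e^{-2R})}{2R}.$$

The function $v$ is smooth and plurisubharmonic, and $-1\le v\le2\pi|y|_1+O(1/R)$. All estimates below are on an arbitrary bounded set, where $Z$ is smooth for large $R$. The constant $C$ may depend on this set and on $A$, but not on $R$. Put $\gamma=R^{-1}\log R$.

### Step 1. The shape of $Z$

By regularity, $u\le\pi|y|_1+C\gamma$. By Cauchy's estimate, every ball of radius $1/R$ contains a point where $u\ge\pi|y|_1-C\gamma$.

Let $\alpha$ be $R^{-1}$ times the area measure on $Z$, so that $2\pi\alpha=\Delta u$. Jensen's formula for $r\ge1/R$, and Lelong's monotonicity for $r<1/R$, give

$$\alpha(B(z,r))\le Cr^{2n-2}(r+\gamma),\qquad 0<r\le1.\tag{4}$$

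By the Riesz representation, a subharmonic $f\le0$ on the disc of radius $4$ satisfies $\int_{-1}^1f\ge Cf(z)$ for $|z|\le1$. Apply this one variable at a time, in polydiscs of radius $4/R$. Uniformly for bounded $y$, we obtain

$$\int|u(x+\mathrm iy)-\pi|y|_1|\,dx\le C\gamma.\tag{5}$$

For $y\in\mathbb R^n$ with $y_l=0$, define a measure $\beta_l^y$ on $Z$ as follows. Fix all coordinates $z_m=x_m+\mathrm iy_m$ with $m\ne l$, and give each root in the variable $z_l$ mass $1/R$, counted with multiplicity. Then integrate over the $x_m$, $m\ne l$. On each such complex line, the root measure is $(2\pi)^{-1}\Delta_{z_l}u$. So (5) shows that

$$\beta_l^y\to\text{Lebesgue measure on }\mathbb R^n+\mathrm iy,\quad\text{locally uniformly in }y.\tag{6}$$

If $\nu$ is the complex unit normal of $Z$, then $\alpha_l:=|\nu_l|^2\alpha=\int\beta_l^y\,dy$. Thus $\alpha_l$ tends to Lebesgue measure $\lambda_l$ on $H_l=\{y_l=0\}$.

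We also use slices. For $l\ne m$, let $z''=x''+\mathrm iy''$ denote the remaining coordinates. Fixing $z''$ cuts out a complex curve in $Z$, with unit tangent $\zeta$. Let $\alpha^{y''}$ be $R^{-1}$ times the area measure on these curves, integrated over $x''$. Then

$$|\zeta_m|^2\alpha^{y''}=\int\beta_l^y\,dy_m,\qquad|\zeta_l|^2\alpha^{y''}=\int\beta_m^y\,dy_l.$$

By (6), these two measures are locally bounded and have mutually singular limits. Cauchy–Schwarz therefore gives

$$|\zeta_l\zeta_m|\,\alpha^{y''}\to0,\qquad|\nu_l\nu_m|\,\alpha\to0.\tag{7}$$

The first limit is locally uniform in $y''$.

On $Z$ and on each slice, $v$ is subharmonic, so $\Delta(v+1)^2\ge2|\nabla v|^2$. Here and below, derivatives are taken along the variety. On a complex variety, the Laplacian of an ambient cutoff function is bounded by its $C^2$ norm. Integrating against a cutoff gives the Caccioppoli estimates

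$$\int|\nabla v|^2d\alpha\le C,\qquad\int|\nabla v|^2d\alpha^{y''}\le C.\tag{8}$$

### Step 2. Weak limits

Let $\eta$ be a smooth compactly supported function of $z_l$ and the $x_m$, $m\ne l$. For $j=1,2$, we claim that

$$\Big|\int\eta v^j\,d\beta_l^y-\int\eta v^j\,d\beta_l^{\tilde y}\Big|\le C\|\eta\|_\infty|y-\tilde y|^{1/2}+o(1).\tag{9}$$

It suffices to change one coordinate $y_m$. For almost every choice of the real coordinates, the roots $z_l$ move smoothly with $y_m$. Differentiating along them bounds the difference by

$$C\|\eta\|_\infty\int|\nabla v||\zeta_m|\,d\alpha^{y''}+C\|\nabla\eta\|_\infty\int|\zeta_l\zeta_m|\,d\alpha^{y''}.$$

Both integrals are over the part of the support between the two values of $y_m$. Now (9) follows from Cauchy–Schwarz and (6)–(8).

By (9) and a diagonal argument, we may assume that for every $l$ and $y$,

$$v\beta_l^y\to V_l(x+\mathrm iy)\,dx,\qquad v^2\beta_l^y\to W_l(x+\mathrm iy)\,dx.$$

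The limits are functions on $H_l$ with $V_l^2\le W_l$ and $-1\le V_l\le2\pi|y|_1$. By (9), both depend continuously on $y$ as elements of $L^1_{\rm loc}(dx)$.

### Step 3. Absence of oscillation

We prove a Poincaré inequality on $Z$ by deforming an intersection number, in the spirit of the Gauss linking integral. Spectral bounds for random complex curves were obtained by other methods in [10].

Let $\chi$ be a smooth cutoff on $\mathbb C^n$. Let $\kappa\ge0$ be smooth and supported in the unit ball, with $\kappa(0)>0$, and put $\kappa_r(w)=r^{-2n}\kappa(w/r)$. For $z,z'\in Z$, set

$$h=\chi(z)(v(z)-v(z')),\qquad\cos\theta=|\langle\nu(z),\nu(z')\rangle|,$$

and define

$$J(r)=\iint h^2\,\kappa_r(z-z')\sin^2\theta\,d\alpha(z)\,d\alpha(z').$$

The differential of the map $Z\times Z\to\mathbb C^n$, $(z,z')\mapsto z-z'$, has squared complex singular values $2,\dots,2,1+\cos\theta,1-\cos\theta$. Let $\Theta_r$ be the pullback of $\kappa_r\,d\mathrm{vol}$ under this map, and let $\omega$ be the Euclidean Kähler form in $z$. For a dimensional constant $c_n$,

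$$J(r)=c_nR^{-2}\int_{Z\times Z}h^2\,\Theta_r\wedge\omega^{n-2}.$$

Cartan's formula gives $r\partial_r\Theta_r=-d\Xi_r$, where $\Xi_r$ is the pullback of the contraction of $\kappa_r\,d\mathrm{vol}$ with the Euler vector field. This form has degree $2n-1$, and two real singular values of the differential are at most $\sin\theta$. Hence $|\Xi_r|\le Cr\kappa_r\sin\theta$.

Stokes' theorem, Cauchy–Schwarz, (4) and (8) now give

$$|rJ'(r)|\le C\sqrt{J(r)}\,\Big(r^2\iint\kappa_r|\nabla h|^2\,d\alpha\,d\alpha\Big)^{1/2}\le C\sqrt{J(r)}\,\sqrt{r+\gamma}.$$

At scale $r_0=R^{-2A-3}$, regularity and Cauchy's estimate show that $Z$ is locally a graph of slope at most one. The Poincaré inequality on these graphs, together with (8), gives

$$J(r_0)\le Cr_0^{-2n}\cdot r_0^2\cdot\frac{r_0^{2n-2}}R\int|\nabla v|^2d\alpha\le\frac CR.$$

Integrating the differential inequality from $r_0$ to $r$, we obtain

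$$\sqrt{J(r)}\le C\sqrt r+C\sqrt\gamma\log R.$$

For $l\ne m$, Lagrange's identity gives

$$\sin^2\theta\ge|\nu_l(z)|^2|\nu_m(z')|^2-2|\nu_l(z)\nu_m(z)|.$$

Let $R\to\infty$ and use (7). This yields

$$\iint\chi(z)^2\kappa_r(z-z')\big[W_l(z)+W_m(z')-2V_l(z)V_m(z')\big]\,d\lambda_l(z)\,d\lambda_m(z')\le Cr.$$

Now let $r\to0$, using continuity in $y$ and continuity of translations in $L^1_{\rm loc}$. The nonnegative function

$$(W_l-V_l^2)+(W_m-V_m^2)+(V_l-V_m)^2$$

must vanish almost everywhere on $H_l\cap H_m$. By continuity in $y$, it also vanishes almost everywhere on $\mathbb R^n$.

Thus all the $V_l$ restrict to one function $V:\mathbb R^n\to[-1,0]$, and $W_l=V^2$ there. In other words,

$$\text{the image of }\beta_l^0\text{ under }z\mapsto(z,v(z))\text{ tends to }dx\otimes\delta_{V(x)}.\tag{10}$$

### Step 4. A Poisson inequality

Let $P^l_\tau$ be convolution in $x_l$ with the kernel $\tau/(\pi(\tau^2+x_l^2))$, and put $P_\tau=P^1_\tau\cdots P^n_\tau$. We show that

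$$V\le P_\tau V+2\pi n\tau\quad\text{a.e., for every }\tau>0.\tag{11}$$

Fix $l\ne m$ and a smooth compactly supported probability density $\varphi$ on $\mathbb R^n$. Put

$$U=V*\varphi,\qquad U_l(\cdot,t)=V_l(\cdot+\mathrm ite_m)*\varphi,\qquad U_m(\cdot,t)=V_m(\cdot+\mathrm ite_l)*\varphi.$$

Along the slices with $y''=0$, the Laplacian of a smooth ambient function $\Psi$ is

$$|\zeta_m|^2\Delta_{z_m}\Psi+|\zeta_l|^2\Delta_{z_l}\Psi+O(|\zeta_l\zeta_m|).$$

Test the subharmonicity of $v$ against $\Psi=\varphi(x_0-x)\chi_1(y_m)\chi_2(y_l)$, with cutoffs $\chi_1,\chi_2\ge0$. By (7), the limit inequality at every $x_0$ is

$$\chi_2(0)\int(\chi_1''U_l+\chi_1\partial_m^2U_l)\,dt+\chi_1(0)\int(\chi_2''U_m+\chi_2\partial_l^2U_m)\,dt\ge0.\tag{12}$$

Taking $\chi_1(0)=0$ shows that $U_l$ is subharmonic in $(x_m,t)$ for $t\ne0$. It is continuous, equals $U$ at $t=0$, and is at most $2\pi|t|$. The Phragmén–Lindelöf principle gives

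$$U_l(\cdot,\pm\tau)\le P^m_\tau U+2\pi\tau,$$

and the same holds with $l$ and $m$ exchanged.

Next let $\chi_1$ and $\chi_2$ tend to $(1-|t|/\tau)_+$ in (12). We get

$$\frac{P^m_\tau U-U}{\tau}+\frac{P^l_\tau U-U}{\tau}\ge-4\pi-O(\tau).$$

Let $\tau\to0$ and sum over the cyclic pairs $(l,l+1)$. The generator of $P_\tau$ applied to $U$ is then at least $-2\pi n$. Integrating the semigroup and removing the mollifier proves (11).

### Step 5. Extrapolation

By the area formula, $R^{-n}$ times the area measure on $\mathcal S$ is at most $\sum_l\beta_l^0$ in the rescaled coordinates. The hypothesis and (10) therefore imply that $V\le-a\ell$ on at least a fraction $p/n$ of each dyadic subcube of $Q_1$ of side $\ell\ge\ell_0$.

Put $w=-V\ge0$, and consider the following statement.

> $(\mathrm H_d)$ For every cube $B\subset[-1,1]^d$ of side $\ell\in[\ell_d,1]$, the average of $w(\cdot,x'')$ over $B$ is at least $a_d\ell$ for almost every $x''\in[-1,1]^{n-d}$.

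Every such cube contains a dyadic cube of at least a quarter of its side. So $(\mathrm H_n)$ holds with $\ell_n=4\ell_0$ and $a_n=4^{-n-1}ap/n$. We lower $d$ by exploiting a logarithmic divergence of the Poisson integral, as in Carlson's uniqueness theorem.

Assume $(\mathrm H_d)$. Let $B\subset[-1,1]^{d-1}$ be a cube of side $\ell\le1$; when $d=1$, omit $B$ and take $\ell=1$. For an integer $q\ge1$, suppose that $\tau=2^{-q}\ell\ge\ell_d$, and let

$$(t,x'')\in[-1-\tau,1+\tau]^{n-d+1}.$$

Choose intervals $I_j\subset[-1,1]$, $0\le j<q$, with disjoint interiors and lengths $2^j\tau$, lying within distance $2^{j+2}\tau$ of $t$. Up to positive dimensional constants:

- the Poisson kernel centered at $t$ is at least $4^{-j}/\tau$ on $I_j$;
- in the first $d-1$ variables, the Poisson integral of $1_B$ is at least $1_B$;
- in the last $n-d$ variables, the kernel centered at $x''$ has mass at least $1$ on $[-1,1]^{n-d}$.

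Each set $B\times I_j$ is tiled by cubes of side $2^j\tau$, to which $(\mathrm H_d)$ applies. Hence (11) gives, for almost every $(t,x'')$,

$$\operatorname{avg}_Bw(\cdot,t,x'')\ge c_n'\sum_{j<q}\frac{4^{-j}}\tau\cdot2^j\tau\cdot a_d2^j\tau-2\pi n\tau=(c_n'a_dq-2\pi n)\tau,$$

where $c_n'>0$ depends only on $n$.

Choose $q=q_d$, depending only on $n$ and $a_d$, so that the right side is at least $\tau$. For $d>1$, this proves $(\mathrm H_{d-1})$ with $a_{d-1}=2^{-q_d}$ and $\ell_{d-1}=2^{q_d}\ell_d$.

Now fix $\ell_0=\frac14\prod_d2^{-q_d}$ and $c=2^{-q_1}$. The step $d=1$ gives $V\le-c$ almost everywhere on $Q_{1+c}$. By (10),

$$\beta_l^0\{z\in Q_{1+c}:\ v(z)\ge-c/2\}\to0\quad\text{for every }l.$$

The area in the conclusion of the proposition is therefore $o(R^n)$, a contradiction. ∎

## Appendix C. Proof of Theorem 4

Write $F=\psi_1$, normalized to have variance one at each real point, and $\mathcal S=\mathcal S_1$. If a zero set is empty, we draw its samples uniformly from the torus. By Lemma 6, this event has vanishing probability.

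### C.1 Three lemmas

**Lemma 6.** *There are constants $A,b>0$, depending only on $n$, such that the following hold as $K\to\infty$. With probability tending to one, $F$ is $(R,A)$-regular for all $R\in[R_0,T]$. Moreover, in probability,*

$$\sup_{R_0\le R\le T/2}\ \sup_{\text{cubes }Q\subset Q_R}R^{-n}\big|\operatorname{area}(\mathcal S\cap Q)-b|Q|\big|\to0.$$

*Proof.* Put $\langle z\rangle=R_0+|z|$, and consider points with $|z|\le T\log T$. We have

$$\langle z\rangle^{-C}e^{2\pi|y|_1}\le\mathbb E|F(z)|^2=\prod_l\frac{\sinh(2\pi y_l)}{T\sinh(2\pi y_l/T)}\le e^{2\pi|y|_1}.$$

The sub-mean value inequality, Markov's inequality and a union bound over unit cells give $|F|+|\nabla F|\le\langle z\rangle^Ce^{\pi|y|_1}$ throughout this region, with probability $1-o(1)$.

For the lower bound we use quantitative transversality, as in [11]. Yomdin's theorem [12] has the following consequence. If a real function $f$ on the unit ball of $\mathbb R^{2n}$ has $C^{4n}$ norm at most one, then its values on $\{|\nabla f|\le\eta\}$ are covered by $C\eta^{-1/2}$ intervals of length $\eta$, for $0<\eta<1$.

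Given $z_0$, choose a real $G\in\mathcal B_{\Lambda_*}$ of unit $L^2$ norm with $|G(z_0)|^2\ge\frac12\mathbb E|F(z_0)|^2$. Since $|G|\le e^{\pi|y|_1}$ everywhere, we have $|G|\ge\langle z_0\rangle^{-C}e^{\pi|y|_1}$ on a ball about $z_0$ of radius $\langle z_0\rangle^{-C'}$.

Write $F=\xi G+F_1$, where $\xi$ is standard normal and independent of $F_1$. Outside an event of probability at most any prescribed negative power of $\langle z_0\rangle$, the function $f=\operatorname{Re}(F_1/G)$ has polynomially bounded $C^{4n}$ norm on half this ball.

If $|F|+|\nabla F|\le\eta e^{\pi|y|_1}$ at some point of that half ball, then $|f+\xi|+|\nabla f|\le\eta\langle z_0\rangle^C$ at that point. Conditionally on $F_1$, this has probability at most $\eta^{1/2}\langle z_0\rangle^C$, by Yomdin's theorem. Each unit cell is covered by polynomially many such balls. Take $\eta$ to be a large negative power of $\langle z_0\rangle$ and sum over the balls. Since $\langle z\rangle\le R^2$ when $|z|\le R\log R$ and $R\ge R_0$, regularity follows.

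For the area we use a standard ergodic argument; compare [13]. The field $F$ converges in law in $C^1_{\rm loc}$ to the stationary Gaussian field with covariance $\prod_l\operatorname{sinc}x_l$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. This field is ergodic, since its spectral measure has no atoms, and its zero set is almost surely nondegenerate.

The areas in a fixed cube therefore converge in law. Their means converge by the Kac–Rice formula [14], so they are uniformly integrable. Let $b$ be the limiting mean area per unit volume. Given $\delta>0$, the ergodic theorem provides $L$ such that the stationary field

$$e(x)=\big||Q_L|^{-1}\operatorname{area}(\mathcal S\cap(x+Q_L))-b\big|$$

has mean at most $\delta^2$ for all large $K$.

By Wiener's maximal inequality, with probability at least $1-C\delta$ the average of $e$ over every $Q_R$ is at most $\delta$. Averaging over translates of $Q_L$ then bounds the supremum in the statement by $C\delta+CL/R_0$. Since $\delta$ is arbitrary, the lemma follows. ∎

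The next lemma is a dimension count of Landau's type [15]. Its proof uses the sampling expansion of Helms and Thomas [16].

**Lemma 7.** *Let $a=s^3/4$, and let $Q$ be a cube of sufficiently large side $L$. Every finite $Y\subset Q$ has a subset $B$ with $|B|\le(1+\epsilon/4)L^n$ such that $\sigma_B\le e^{-aL}$ on $Y$.*

*Proof.* Put $m=\lfloor s^2L\rfloor$ and $h(t)=\prod_l\operatorname{sinc}(st_l/m)^m$. For $g\in\mathcal B_\Gamma$, apply Shannon's formula to $g(\cdot)h(x-\cdot)$:

$$g(x)=\sum_{t\in(1+2s)^{-1}\mathbb Z^n}g(t)\,h(x-t)\prod_l\operatorname{sinc}\big((1+2s)(x_l-t_l)\big).$$

If $\|g\|_2\le1$, the terms with $|x-t|_\infty\ge sL$ contribute at most $CL^n\pi^{-m}\le e^{-s^2L}$. Hence all the vectors $D^{-1/2}\phi_\Gamma(x)$, $x\in Q$, lie within $e^{-s^2L}$ of one subspace of dimension at most

$$r=\lfloor(1+2s)^2L+1\rfloor^n.$$

Build $B$ greedily, adding a point $x\in Y$ whenever $\sigma_B(x)>e^{-aL}$. Suppose that $|B|$ reaches $d=\lceil(1+s)r\rceil$. The singular values of $D^{-1/2}\Phi_\Gamma(B)$ then have product greater than $e^{-aLd}$. Each is at most $(2^nd)^{1/2}$, and all but $r$ of them are at most $d^{1/2}e^{-s^2L}$.

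It follows that $aL\ge s^3L/2-O(\log L)$, which is false for large $L$. So $|B|<d\le(1+2s)^{2n+1}L^n$. ∎

We also use the sample compression argument of Littlestone and Warmuth [17].

**Lemma 8.** *Draw $m$ independent points with law $\mu$. To each subset $B$ attach a measurable set $E_B$ determined by the points of $B$. The probability that some $B$ has $\mu(E_B)\le p$, while $E_B$ contains at least $t$ of the other points, is at most $3^mp^t$.*

*Proof.* Take a union bound over pairs of disjoint index sets, conditioning on the points of $B$. ∎

### C.2 No wrong sample is accepted

Consider the run that starts from $X_1\cap Q_{R_0}$, and let $Y^*$ be its final set. Let $h$ be the Dirichlet kernel with frequency set $\{-(K'-K),\dots,K'-K\}^n$, normalized by $h(0)=1$. Then $\|h\|_2\le C$.

The function $Fh(\cdot-x)$ lies in $\mathcal B_\Gamma$ and vanishes on $\mathcal S$. So for every $Y\subset\mathcal S$,

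$$\sigma_Y(x)\ge\frac{|F(x)|}{\|Fh(\cdot-x)\|_2}.$$

For fixed $x$, the variable $F(x)$ is standard normal, and the denominator has bounded second moment. The ratio is therefore at most $t$ with probability at most $Ct^{2/3}$.

Every sample outside $X_1$ is independent of $F$ and, by stationarity, uniformly distributed on the torus. The probability that any of them is accepted is thus at most

$$C\int_{\mathbb R^n}(R_0+|x|)^{-2n}dx=o(1).$$

Hence $Y^*\subset X_1$ with probability tending to one.

### C.3 The accepted set grows

Choose the constants in the following order:

- $p_1>0$ with $3^{2C_0}p_1^{\epsilon/4}\le1/2$;
- $\ell_0$ and $c$ from Proposition 5, for $a=s^3/4$ and $p=bp_1/2$;
- $\delta=\epsilon\ell_0^n/4$;
- $p_2>0$ with $3^{2C_04^n}p_2^\delta\le1/2$.

Define the scales $R_{j+1}=\min((1+c)R_j,T/2)$, stopping at $T/2$. Condition on an $F$ satisfying the conclusions of Lemma 6. Consider the cubes $Q_{R_j}$ and their dyadic subcubes of side at least $\ell_0R_j$.

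By Chernoff's bound, each such cube $Q$ contains between $(1+3\epsilon/4)|Q|$ and $2C_0|Q|$ points of $X_1$. Given which samples fall in $Q$, they are independent with law $\mu_Q$, the normalized area measure on $\mathcal S\cap Q$. We exclude the events of Lemma 8 in two cases:

- in each dyadic cube of side $L$, with $E_B=\{\sigma_B\le e^{-aL}\}$, $p=p_1$ and $t=\epsilon L^n/4$;
- in each $Q_{R_{j+1}}$, with $E_B=\{\sigma_B>e^{-cR_j/2}\}$, $p=p_2$ and $t=\delta R_j^n$.

The total probability of failure, including the Chernoff bounds, is at most $\sum_jCe^{-c'R_j^n}=o(1)$.

We claim that fewer than $\delta R_j^n$ points of $X_1\cap Q_{R_j}$ lie outside $Y^*$. This holds for $j=0$. Assume it for $R=R_j$, and put $Y=Y^*\cap X_1\cap Q_R$.

Each dyadic subcube $Q$ of side $L\ge\ell_0R$ contains at least $(1+\epsilon/2)L^n$ points of $Y$. Lemma 7 gives $B\subset Y\cap Q$ such that at least $\epsilon L^n/4$ other samples satisfy $\sigma_B\le e^{-aL}$. Since the first event was excluded and $\sigma_Y\le\sigma_B$, we have

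$$\mu_Q\{\sigma_Y\le e^{-aL}\}>p_1.$$

By Lemma 6, the hypothesis of Proposition 5 holds for $\sigma=\sigma_Y$. Applying the proposition with tolerance $bp_2$ gives

$$\mu_{Q_{R_{j+1}}}\{\sigma_Y>e^{-cR/2}\}\le p_2.$$

Since the second event was excluded, fewer than $\delta R^n$ points of $X_1\cap Q_{R_{j+1}}$ satisfy $\sigma_Y>e^{-cR/2}$. Each of the remaining points satisfies

$$\sigma_{Y^*}(x)\le e^{-cR/2}\le(R_0+|x|)^{-3n},$$

and so belongs to $Y^*$. This proves the claim. At the last scale it gives $|Y^*|\ge N_1-\delta D\ge D$.

### C.4 Output and running time

By Bertini's theorem, the $\psi_i$ are almost surely irreducible. They are also almost surely distinct up to units and of bandwidth exactly $\Lambda_*$.

By Lemma 1, any nonzero element of $\mathcal B_{\Lambda_*}$ that vanishes at $D$ samples is divisible by some $\psi_i$, and hence proportional to it. So every output is correct. By C.2 and C.3, the run starting from $X_1\cap Q_{R_0}$ outputs $\psi_1$. The same argument applies to each of the $M$ components.

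The expected number of samples in $Q_{R_0}$ is $O(R_0^n)$, so the initial stop has probability $o(1)$. There are at most $2^{R_0^{n+1}}=D^{o(1)}$ runs. In each run, Gram–Schmidt updates of all the residual feature vectors cost $O(D^2)$ per accepted sample, and the final null-space computation costs $O(D^3)$. The total is $D^{3+o(1)}$. ∎
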